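# Inclusion of Bayesian Networks through a Common Terminal Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Kočka, Bouckaert and Studený showed that if a DAG $K$ has one edge more than a DAG $L$ and five local conditions hold, then $L$ can be turned into $K$ by legal arrow reversals, one legal arrow adding, and further legal reversals. This characterizes inclusion of the induced independence models for such pairs. We give a short proof. The point is that, given any terminal node of $K$ and any terminal node of $L$, one of the two can be made terminal in both graphs. This is verified on four nodes, and the theorem follows by deleting the common terminal node.

## 1 Introduction

Procedures for learning Bayesian networks move between directed acyclic graphs (DAGs) by small changes, so it matters whether such changes account for every inclusion between the induced models. Meek (1997) conjectured that they do: if each independence statement of $K$ holds in $L$, then legal arrow reversals and legal arrow addings lead from $L$ to $K$.

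The main result of Kočka, Bouckaert and Studený (2001a, Lemma 6.1) concerns DAGs which differ in one adjacency. For these it is stronger than the conjecture, because it assumes only five local conditions (a)-(e) in place of inclusion. Their paper sketches the proof and refers to a report (2001b) for the details; our comparison is with the sketch. That proof modifies $L$ first, and so needs the invariance of (a)-(e) under equivalence, obtained from minimal dependence complexes. It then distinguishes four cases. In three of them an arrow is selected and added, and all immoralities of the resulting graph are compared with those of $K$.

Chickering (2002) later proved the whole conjecture, and Peña (2011a, 2011b) gave another proof and an extension to chain graphs. These proofs start from the inclusion itself and use d-separation to show that it survives each added arrow. Their results therefore do not yield the sufficiency of (a)-(e).

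The proof below modifies both graphs and applies induction to induced subgraphs of the *original* pair. Hence no invariance is needed. No arrow has to be selected either, and d-separation is not used.

Section 2 fixes the notation. Section 3 shows how to make a node terminal. Section 4 states the conditions for inclusion and, for completeness, proves their necessity. The main result is in Section 5. Of the earlier statements, its proof uses only Observation 2.1, Lemma 3.1 and Observation 4.1.

## 2 Basic concepts

We mostly keep the notation of (Kočka et al. 2001a). All graphs have a finite non-empty set of nodes $N$.

### 2.1 Graphical concepts

The sets of arrows and of edges (adjacent pairs) of a DAG $G$ are $\mathcal{A}(G)$ and $\mathcal{E}(G)$. We write $u \to v\ [G]$ for an arrow, $u \leftrightarrow v\ [G]$ for adjacency, $u \not\leftrightarrow v\ [G]$ for non-adjacency and $pa_G(u)$ for the set of parents of $u$. A *causal ordering* lists the nodes so that parents precede children. Its last node is *terminal*, that is, childless. Each node counts among its own descendants.

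A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An inner node is a *collider* if both arrows of the path at that node point to it. A path without colliders is *open* and is written $w_1 - \ldots - w_k\ [G]$. An *immorality* $(u,v) \rightsquigarrow w\ [G]$ is a path $u \to w \leftarrow v$ with $u \not\leftrightarrow v\ [G]$.

### 2.2 Induced models

A path is *active* with respect to $W \subseteq N$ if all its colliders have a descendant in $W$ and none of its other nodes is in $W$. For disjoint sets $A,B,W$, the statement $A \perp\!\!\!\perp B \mid W\ [G]$ says that no such path joins $A$ to $B$ (d-separation, Pearl 1988). These statements form the model $\mathcal{I}(G)$.

### 2.3 Legal operations

Adding an arrow to a DAG $G$ is *legal* if the result is a DAG. Reversing an arrow $a \to b$ is *legal* if $pa_G(b) = pa_G(a) \cup \{a\}$. The following facts are standard (cf. Chickering 1995).

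OBSERVATION 2.1 A legal reversal yields a DAG with the same edges and immoralities, and reversing the arrow back is legal.

**Proof:** A new directed cycle would consist of $b \to a$ and a path $a \to \ldots \to p \to b$ of $G$ with $p \neq a$. But then $p \to a$ closes a cycle in $G$. After the reversal the parents of $a$ are $b$ and the parents of $b$, so the way back is legal. Finally, a legally reversible arrow lies in no immorality, so none is destroyed or created. □

## 3 Free nodes

A *vee* of $G$ is a path $u,w,v$ with $u \not\leftrightarrow v\ [G]$, read in either direction. It is either open or an immorality. We say that

- an open vee *pins* its middle node,
- an immorality *pins* its two end nodes.

A node is *free* in $G$ if no vee of $G$ pins it. A pinned node has a child, so terminal nodes are free.

LEMMA 3.1 If $r$ is free in a DAG $G$, then $r$ can be made terminal by legal reversals of arrows leaving $r$, without changing any other arrow.

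**Proof:** If $r$ has children, let $c$ be the first of them in a causal ordering. We check that $pa_G(c) = pa_G(r) \cup \{r\}$.

Let $p \to r$. The path $p \to r \to c$ is not a vee, since it would pin $r$. So $p \leftrightarrow c$, and $p \to c$ by acyclicity. Conversely, let $p \to c$ with $p \neq r$. The path $p \to c \leftarrow r$ is not a vee for the same reason. So $p \leftrightarrow r$, and $p \to r$ by the choice of $c$.

Thus $r \to c$ can be legally reversed. By Observation 2.1 the node $r$ stays free, and we repeat the step until it has no children. □

Note that this way of reversing arrows is taken from the proof of Lemma 4.2 in (Kočka et al. 2001a). Freeness amounts to the test by which Dor and Tarsi (1992) select a terminal node, applied to the graph in which only the arrows of immoralities are directed.

## 4 Conditions for inclusion

Let $K$ and $L$ be DAGs over $N$. The *graphical conditions* of Kočka et al. (2001a) require the following for all distinct nodes $u,w,q,v$.

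(a) $u \leftrightarrow v\ [L] \Rightarrow u \leftrightarrow v\ [K]$,

(b) $u \to w \leftarrow v\ [L] \Rightarrow u \leftrightarrow v\ [K]$ or $u \to w \leftarrow v\ [K]$,

(c) $u - w - v\ [L] \Rightarrow u \leftrightarrow v\ [K]$ or $u - w - v\ [K]$,

(d) $u \to w \leftarrow q \leftrightarrow v\ [L] \Rightarrow u \leftrightarrow v\ [K]$ or $u - q - v\ [K]$ or $u \to w \leftarrow v\ [K]$ or $u \to w \leftarrow q \leftrightarrow v\ [K]$,

(e) $u - w - q - v\ [L] \Rightarrow u \leftrightarrow v\ [K]$ or $u - w - v\ [K]$ or $u - q - v\ [K]$ or $u - w - q - v\ [K]$.

Each conclusion mentions only nodes of its premise, so the conditions persist when a node is deleted from both graphs. Call a vee *common* if it is a vee of both $K$ and $L$.

OBSERVATION 4.1 Under (b) and (c), a common vee pins no terminal node of $K$ and no terminal node of $L$.

**Proof:** By (b) and (c) it is an immorality in both graphs or open in both. So a node which it pins has a child in both. □

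The rest of this section serves only for Corollary 5.1. The *inclusion conditions* of the same authors are (a) together with

(b̃) $(u,v) \rightsquigarrow w\ [L] \Rightarrow u \leftrightarrow v\ [K]$ or $(u,v) \rightsquigarrow w\ [K]$,

(∗) $(u,v) \rightsquigarrow w\ [K] \Rightarrow u \perp\!\!\!\perp v \mid pa_K(u) \cup pa_K(v)\ [L]$.

The next two statements are also theirs. In both proofs, $u,v$ are distinct nodes with $u \not\leftrightarrow v\ [K]$, since the conditions say nothing about other pairs. We put $W = pa_K(u) \cup pa_K(v)$.

LEMMA 4.1 If $\mathcal{I}(K) \subseteq \mathcal{I}(L)$, then the inclusion conditions hold.

**Proof:** Suppose a path of $K$ between $u$ and $v$ is active with respect to $W$. Its non-colliders avoid $W$, so it has the form $u \to \ldots \leftarrow v$. The collider nearest to $u$ is a descendant of $u$ and has a descendant in $W$, which by acyclicity must be a parent of $v$. So $v$ is a descendant of $u$. Symmetrically $u$ is a descendant of $v$, which is impossible.

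Hence $u \perp\!\!\!\perp v \mid W$ holds in $K$, and therefore in $L$. This gives (a) and (∗). If $u \to w \leftarrow v\ [L]$, it also gives $w \notin W$, and then $u \to w \leftarrow v\ [K]$ by (a). □

LEMMA 4.2 The inclusion conditions imply (a)-(e).

**Proof:** By (a), each path of $L$ is a path of $K$, and (b) follows from (b̃). If (c) fails, then $(u,v) \rightsquigarrow w\ [K]$. So $w \notin W$, and the path $u - w - v$ of $L$ is active, contrary to (∗).

Suppose (d) fails. Then $u - w - q\ [K]$, so $u \leftrightarrow q\ [K]$ by (b). As $u,q,v$ is not open in $K$, we get $(u,v) \rightsquigarrow q\ [K]$ and $q \notin W$. By (∗) the path $u,w,q,v$ is not active in $L$, so $w \notin W$. Thus $u \to w \to q \leftarrow v\ [K]$. Since $w - q - v\ [L]$, condition (c) gives $w \leftrightarrow v\ [K]$. As $w \notin W$, we obtain $u \to w \leftarrow v\ [K]$, so (d) holds after all.

Suppose (e) fails. The path has a collider in $K$, and by symmetry we may assume $u \to w \leftarrow q\ [K]$. Then $u \leftrightarrow q\ [K]$ by (c), and again $(u,v) \rightsquigarrow q\ [K]$. In $K$, both $q$ and $w$ are descendants of $u$ and of $v$, so they lie outside $W$. The path is thus active in $L$, contrary to (∗). □

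## 5 Meek's conjecture for one adjacency

The following lemma is the new step.

LEMMA 5.1 Let $K,L$ satisfy (a)-(e), and let at most one edge of $K$ be missing in $L$. If $t$ is terminal in $K$ and $s$ is terminal in $L$, then $t$ or $s$ is free in both graphs.

**Proof:** Otherwise a vee of $L$ pins $t$ and a vee of $K$ pins $s$. By Observation 4.1 neither vee is common. In view of (a), the ends of the first are therefore joined by the missing edge, and the second contains that edge. So we can name the nodes as follows:

$$\{x,y\} \text{ is the missing edge}, \qquad x,m,y \text{ pins } t \text{ in } L, \qquad x,y,z \text{ pins } s \text{ in } K.$$

Here $m \neq z$, because $x \leftrightarrow m\ [K]$ and $x \not\leftrightarrow z\ [K]$. The two graphs agree on the adjacency of every pair except $\{x,y\}$. In particular, $x,m,y,z$ is a path with non-adjacent ends in both. There are two cases.

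**I.** $x \to m \leftarrow y\ [L]$, so that $t \in \{x,y\}$.

Both $x$ and $y$ have a child in $L$, so $s = z$. Since the vee $x,y,z$ pins an end node, $x \to y \leftarrow z\ [K]$, and hence $t = y$. Apply (d) to $x \to m \leftarrow y \leftrightarrow z\ [L]$. As $y$ has no child in $K$, the only possible conclusion is $x \to m \leftarrow z\ [K]$. This is a common vee which pins $s$, contrary to Observation 4.1.

**II.** $x - m - y\ [L]$, so that $t = m$.

Suppose first that $x - m - y - z\ [L]$. As $m$ has no child in $K$, condition (e) leaves only $x - y - z\ [K]$. Then $s = y$, although $y$ has a child on this open path of $L$.

Therefore $z \to y \leftarrow m \leftrightarrow x\ [L]$. As $m$ has no child in $K$, condition (d) leaves only $z \to y \leftarrow x\ [K]$. So $s \in \{x,z\}$, and $s = x$ because $z \to y\ [L]$.

If $m \not\leftrightarrow z$, then $m \to y \leftarrow z\ [L]$ is a common vee which pins $t$. If $m \leftrightarrow z$, then $x \to m \leftarrow z\ [K]$ is a common vee which pins $s$. Both contradict Observation 4.1. □

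THEOREM 5.1 (Kočka, Bouckaert and Studený) Let $K,L$ be DAGs over $N$ satisfying (a)-(e) and $|\mathcal{E}(K)| \leq |\mathcal{E}(L)| + 1$. Then legal reversals turn $L$ and $K$ into DAGs $L_*$ and $K_*$ with $\mathcal{A}(L_*) \subseteq \mathcal{A}(K_*)$.

In particular, if $|\mathcal{E}(K)| = |\mathcal{E}(L)| + 1$, there is a sequence of DAGs

$$L, \ldots, L_*, K_*, \ldots, K$$

in which the step from $L_*$ to $K_*$ is a legal arrow adding and every other step is a legal arrow reversal.

**Proof:** We use induction on $|N|$, the case $|N| = 1$ being trivial. By (a), at most one edge of $K$ is missing in $L$. Lemma 5.1 gives a node $r$ free in both graphs. Make it terminal in both by Lemma 3.1.

The subgraphs induced on $N \setminus \{r\}$ have not changed, so they inherit (a)-(e) and differ in at most one edge. Perform the reversals which the induction hypothesis provides for them. These are legal in the whole graphs, because $r$ belongs to no parent set. Call the results $L_*$ and $K_*$. An arrow of $L_*$ which avoids $r$ is in $K_*$ by induction. Any other arrow of $L_*$ is in $K_*$ by (a), since $r$ is terminal in both.

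For the last assertion, go from $L$ to $L_*$, add the one remaining arrow of $K_*$, and undo the reversals that led from $K$ to $K_*$ (Observation 2.1). □

To relate the theorem to induced models we quote one classical fact, the only result used here without proof: *a legal arrow reversal does not change $\mathcal{I}(G)$* (Chickering 1995, Lemma 1).

COROLLARY 5.1 For DAGs $K,L$ over $N$ with $|\mathcal{E}(K)| \leq |\mathcal{E}(L)| + 1$ the following are equivalent:

(1) $\mathcal{I}(K) \subseteq \mathcal{I}(L)$,

(2) the inclusion conditions (a), (b̃), (∗),

(3) the graphical conditions (a)-(e),

(4) $K$ arises from $L$ by legal arrow reversals and legal arrow addings.

**Proof:** Lemma 4.1, Lemma 4.2 and Theorem 5.1 give (1) ⇒ (2) ⇒ (3) ⇒ (4), where $L_* = K_*$ if the numbers of edges are equal. An active path stays active when an arrow is added. Together with the quoted fact, this gives (4) ⇒ (1). □

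REMARK 5.1 Lemma 5.1 fails for two missing edges (cf. Remark 6.1 in Kočka et al. 2001a). Let $L$ be $1 \to 2 \to 3 \to 4$. Obtain $K$ by adding $2 \to 4$, reversing $3 \to 4$ and adding $1 \to 3$. All three steps are legal, so inclusion holds, and with it (a)-(e). However, the only free node of $K$ is $3$, and it is pinned in $L$. ◊

## 6 Conclusion

For DAGs differing in at most one adjacency, the conditions (a)-(e) guarantee a node which can be made terminal in both graphs. Deleting such nodes one after another produces a common causal ordering for DAGs equivalent to $K$ and $L$, and the arrow to be added is the one left over. At each stage only two candidates have to be tested: an arbitrary terminal node of each graph. By Remark 5.1 the argument is specific to one adjacency, so it does not replace Chickering's proof of the general conjecture.

### References

D. M. Chickering (1995) A transformational characterization of equivalent Bayesian network structures, in Uncertainty in Artificial Intelligence 11, Morgan Kaufmann, pp. 87-98.

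D. M. Chickering (2002) Optimal structure identification with greedy search, Journal of Machine Learning Research 3, pp. 507-554.

D. Dor, M. Tarsi (1992) A simple algorithm to construct a consistent extension of a partially oriented graph, technical report R-185, UCLA, Cognitive Systems Laboratory.

T. Kočka, R. R. Bouckaert, M. Studený (2001a) On characterizing inclusion of Bayesian networks, in Uncertainty in Artificial Intelligence 17, Morgan Kaufmann, pp. 261-268; arXiv:1301.2282.

T. Kočka, R. R. Bouckaert, M. Studený (2001b) On the inclusion problem, research report 2010, Institute of Information Theory and Automation, Prague.

C. Meek (1997) Graphical models: selecting causal and statistical models, PhD thesis, Carnegie Mellon University.

J. Pearl (1988) Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann.

J. M. Peña (2011a) Finding consensus Bayesian network structures, arXiv:1101.1715.

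J. M. Peña (2011b) Towards optimal learning of chain graphs, arXiv:1109.5404.
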